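# Tight Quantum Query Bounds for Sampling Reversible Markov Chains from a Coherent Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a reversible Markov chain with stationary distribution $\pi$ and spectral gap $\delta$, a distribution $\rho_0\le\beta\pi$ is called a $\beta$-warm start. From it, a classical walk samples $\pi$ in $O(\delta^{-1}\log\beta)$ steps. From the state $\sum_x\sqrt{\rho_0(x)}|x\rangle$, a quantum walk does so in $O(\sqrt{\beta/\delta})$ steps. We prove that for black-box chains, constant error, and $\beta,1/\delta$ above absolute constants, the better of these two algorithms is optimal. Even one classical sample costs
$$\Theta\big(\min\{\sqrt{\beta/\delta},\ \delta^{-1}\log\beta\}\big)$$
queries. The warm start is accessed through a preparation unitary. The lower bound allows any prescribed number $m$ of free calls to it, and holds on 6-regular multigraphs of size $\mathrm{poly}(\beta m/\delta)$. Thus the generic speedup is at most logarithmic once $\beta\ge1/\delta$. We also transfer the lower bound to evaluation and gradient oracles for smooth, non-convex potentials satisfying a Poincaré inequality.

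## 1 Introduction

The running time of a Markov chain sampler depends on the chain and on where it starts. Classically, the second dependence is mild. If the initial density is at most $\beta$ times the target density, the cost grows only with $\log\beta$. Polynomially warm starts are therefore almost as useful as starts of constant warmness.

Childs, Li, Liu, Wang, and Zhang [1] bring warm starts to quantum log-concave sampling. They use a general principle: a coherent warm start gives a quadratic speedup for any reversible chain. For the Metropolis-adjusted Langevin algorithm (MALA), their Theorem C.8 states the bound $\widetilde O(\sqrt{\mathcal T\log\beta})$, where $\mathcal T$ is the classical mixing time from $\rho_0$. Their Remark C.1 applies it with polynomial and exponential $\beta$. The proof treats the chain as a black box and does not charge for the overlap between the initial and stationary states. That overlap is constant when $\beta$ is, but in general it can be $\beta^{-1/2}$.

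For preparing the stationary *state*, the search lower bound makes such a charge unavoidable. For producing a *sample*, that argument fails, since a classical walk already pays only $\log\beta$. One could therefore hope to combine the quantum dependence on the gap with the classical dependence on warmness, or at least to interpolate between them. We show that neither is possible.

**Formulation.** Let $P$ be a lazy reversible chain on a finite set of labels, with stationary distribution $\pi$ and spectral gap at least $\delta$. Let $\rho_0\le\beta\pi$. The algorithm knows $\beta$ and $\delta$, but not which labels are states. It has the update unitary
$$U|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P(x,y)}\,|y\rangle$$
and a unitary $V$ that prepares $|\rho_0\rangle=\sum_x\sqrt{\rho_0(x)}|x\rangle$ up to a global phase. Inverse and controlled calls are allowed. It has no other access to $\rho_0$. Its goal is to output one label whose law is close to $\pi$ in total variation (TV).

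**Contributions.** Our main result determines the complexity of this task. The lower bound holds for the neighbor oracle of a graph, which implements $U$ with $O(1)$ queries.

**Theorem 1.1 (Main Markov chain result).** *There are absolute constants $c,C>0$ such that the following hold for $\beta\ge C$ and $0<\delta\le1/C$. Put*
$$q^*=\min\{\sqrt{\beta/\delta},\ \delta^{-1}\log\beta\}.$$

- *For every fixed $\epsilon>0$, one can sample within TV distance $\epsilon$ using $O(q^*)$ calls to $U$ and $O(\sqrt\beta)$ calls to $V$.*
- *For every $m\ge1$, there is a family of instances on which sampling within TV distance $1/2$, with at most $m$ calls to $V$, requires $cq^*$ neighbor queries. Each instance is the lazy walk on a 6-regular multigraph with at most $(\beta m/\delta)^C$ vertices and $O(\log(\beta m/\delta))$-bit labels. Its gap is at least $\delta$, and $\rho_0$ is uniform on at least a $1/\beta$ fraction of the vertices.*

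The upper bound uses known techniques, and the lower bound is our contribution. It rules out, for example, $\delta^{-1/2}\,\mathrm{polylog}\,\beta$, $\delta^{-1/2}+\beta^{1/2}$, and $\beta^{1/4}\delta^{-1/2}$, even with extra factors polylogarithmic in the number of states.

*Table 1: Worst-case cost of one sample at constant error.*

| Warmness | Classical walk | Optimal quantum algorithm (Theorem 1.1) |
|---|---|---|
| $\beta$ a large constant | $O(\delta^{-1})$ | $\Theta(\delta^{-1/2})$ |
| $\beta=\delta^{-a}$, fixed $0<a\le1$ | $O(\delta^{-1}\log\beta)$ | $\Theta(\delta^{-(1+a)/2})$ |
| $\beta\ge\delta^{-1}\log^2(1/\delta)$ | $O(\delta^{-1}\log\beta)$ | $\Theta(\delta^{-1}\log\beta)$ |

The obstruction persists with the evaluation and gradient oracles of [1].

**Theorem 1.2 (Main result for smooth potentials).** *For $\beta,\delta,m$ as above, there is a family of non-convex $C^\infty$ potentials $f$ on $\mathbb R^d$, with $d=O(\log(\beta m/\delta))$, each equipped with a $2\beta$-warm start for $\rho\propto e^{-f}$, such that:*

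- *$\|\nabla^2f\|\le L$ and $\rho$ has Poincaré constant $C_P$, where $LC_P=O(d^5/\delta)$;*
- *sampling $\rho$ within TV distance $1/2$, with at most $m$ calls to $V$, requires $\Omega(q^*)$ quantum evaluation and gradient queries.*

At $\beta=1/\delta$, our chains have $\mathcal T=O(\beta\log\beta)$ but require $\Omega(\beta)$ queries. So $\widetilde O(\sqrt{\mathcal T\log\beta})$ is false for general reversible chains, even when only a sample is requested. We do not refute that bound for log-concave targets. We show that a proof of it must use more than reversibility and the mixing time. The constant-$\beta$ case is unaffected. Appendix A discusses earlier work.

**Techniques.** A coherent start can propagate as a wave and cross a path of clusters quadratically faster than a random walk. The proof must exclude this and every other use of interference.

- *Two spectral bands (Lemma 4.1).* We join a slow path of clusters to a faster one. The warm start is within $O(\beta^{-1/2})$ of the slow band, while most stationary mass lies at the end of the fast path.
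- *A martingale bound on interference (Lemma 4.3).* Every linear combination of short translates of slow vectors has little mass on the last cluster, whatever its coefficients.
- *One position register per copy (Appendix C).* With random labels, all vertices reached from one copy of $|\rho_0\rangle$ are described by one hidden position and a shape in a tree. A query moves one position by at most two steps. Rotating all copies into the slow band then costs only $O(\sqrt{\delta/\beta})$ per query, regardless of their number.

**Open questions.**

- Does convexity permit a quadratic speedup of MALA with polylogarithmic dependence on $\beta$?
- Does the lower bound survive if the algorithm can also evaluate $\rho_0(x)$?
- What is the optimal joint dependence on $\beta$, $\delta$, and $\epsilon$?

## 2 Preliminaries

**Graphs and oracles.** Three permutations $g_1,g_2,g_3$ of a set $\Omega$ define a 6-regular multigraph and a right action of the free group $\Gamma$ on three generators. Write $|w|$ for word length and $S_w|x\rangle=|xw\rangle$. The lazy walk is
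$$P=\tfrac12I+\tfrac1{12}\sum_{i=1}^3\big(S_{g_i}+S_{g_i}^{-1}\big).$$
A labeling $\sigma:\Omega\to\mathbb Z_N$ is *proper* if it is injective and avoids $0$. For $g\in\{g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}\}$, the neighbor oracle acts as
$$O|\sigma(x),g,z\rangle=|\sigma(x),g,z+\sigma(xg)\rangle,$$
and as the identity on unused labels. Computing and uncomputing the six neighbors implements $U$.

It suffices to prove a lower bound with copies in place of $V$. The next lemma combines a reflection technique from [2] with phase averaging, as in [3].

**Lemma 2.1.** *Suppose label $0$ is unused. Let $V_\vartheta=I-2|v_\vartheta\rangle\langle v_\vartheta|$, where $v_\vartheta=(|0\rangle-e^{i\vartheta}|\rho_0\rangle)/\sqrt2$ and $\vartheta$ is uniform. An algorithm making $m$ calls to $V_\vartheta$ can be simulated within TV distance $1/100$ using $M=(400m)^2$ copies of $|\rho_0\rangle$ and no additional queries.*

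*Proof.* Note that $V_\vartheta|0\rangle=e^{i\vartheta}|\rho_0\rangle$. Given $v_\vartheta^{\otimes M}$, replace each call by $I-2P_{\rm sym}$ on the input register and the copies. For a unit vector $\psi\perp v_\vartheta$, we have $\|P_{\rm sym}(\psi\otimes v_\vartheta^{\otimes M})\|=(M+1)^{-1/2}$. The total norm error is therefore at most $2m/\sqrt{M+1}$.

Averaged over $\vartheta$, the copies form a binomial mixture of the normalized symmetrizations of $|\rho_0\rangle^{\otimes j}|0\rangle^{\otimes(M-j)}$. Since label $0$ is unused, a fixed isometry prepares each of these from $|\rho_0\rangle^{\otimes j}$. ∎

**Notations.** TV distance is the largest difference in the probability of an event. We write $(a)_j=a(a-1)\cdots(a-j+1)$, and $C$ denotes an absolute constant that may change between uses. We need two known facts.

**Fact 2.1** (Friedman [4, Theorem 1.1]). *With probability $1-O(1/n)$, the 4-regular multigraph of two independent uniform permutations of $n$ points has second adjacency eigenvalue at most $7/2$.*

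**Fact 2.2** (Markov's polynomial inequality). *A polynomial $F$ of degree at most $D$ satisfies $\|F'\|_\infty\le2D^2\|F\|_\infty/a$ on an interval of length $a$.*

## 3 Quantum Algorithm for Warm-Start Sampling

We prove the first part of Theorem 1.1. After $t$ classical steps, the TV error is at most $\sqrt\beta(1-\delta)^t$. This gives the second term of $q^*$.

For the first term, we interleave filtering and amplification, following Høyer, Mosca, and de Wolf [5]. Let $\mathsf D_{xy}=\sqrt{P(x,y)P(y,x)}$. Szegedy's walk [6] block-encodes the Chebyshev polynomial $T_j(\mathsf D)$ with $O(j)$ calls. Averaging over $j<\lceil\sqrt{2/\delta}/\eta\rceil$ gives a filter that fixes $|\pi\rangle$ and has norm at most $\eta$ on its orthogonal complement. Take $\eta\le1/100$.

Let $\mathcal A_0$ apply $V$ and then the filter. Let $\mathcal A_{j+1}$ apply one round of amplitude amplification to $\mathcal A_j$, followed by a fresh filter. Then $\mathcal A_j$ uses $O(3^j/(\eta\sqrt\delta))$ calls to $U$ and $3^j$ calls to $V$. Let $a_j$ and $b_j$ be the norms of its accepting branch along and orthogonal to $|\pi\rangle$. Then
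$$a_0=\sum_x\sqrt{\rho_0(x)\pi(x)}\ge\beta^{-1/2},\qquad a_{j+1}=|3-4(a_j^2+b_j^2)|\,a_j,\qquad b_j\le\eta(3\eta)^j.$$

While $a_j<1/10$, it grows by a factor of at least $2.9$. The sum of $a_j^2+b_j^2$ over these levels is then at most $0.02$, so $a_{j+1}\ge3^{j+1}a_0/2$. Hence some $j\le\log_3\sqrt\beta+1$ has $a_j\ge1/10$.

Run each level up to this bound $K$ times, and keep the first accepted state. Its squared fidelity with $|\pi\rangle$ is at least $1-e^{-K/100}-2K\eta^2$. Choose $K$ and $\eta$ in terms of $\epsilon$, and measure. ∎

## 4 Quantum Lower Bound for Markov Chains

**The layer chain.** Fix $\Lambda=10^4$, an integer $k\ge5$, and $\theta\le1/(3\Lambda)$ with $1/\theta$ an integer. On $\{0,\dots,2k\}$, define
$$Q(s,s+1)=r_s,\qquad Q(s+1,s)=r_s/4,\qquad r_s=\begin{cases}\theta&0\le s<k,\\ \Lambda\theta&k\le s<2k.\end{cases}$$
The remaining probability, at least $1/2$, is on the diagonal. This chain is reversible with masses $\pi_s\propto4^s$. We use the norm of $L^2(\pi)$ and put $\Delta=I-Q$ and
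$$\mathcal E(\phi)=\langle\phi,\Delta\phi\rangle=\sum_{s<2k}\pi_sr_s|\phi(s)-\phi(s+1)|^2.$$
Let $\mathcal E_{\rm fast}$ be the part of this sum with $s\ge k$.

**Lemma 4.1 (Two bands).** *Besides the simple eigenvalue $0$, the operator $\Delta$ has $k$ eigenvalues in $[\theta/4,9\theta/4]$ and $k$ in $[\Lambda\theta/4,9\Lambda\theta/4]$. Let $\mathcal W$ be the span of the eigenvectors of the first group.*

1. *The unit vector $h=\mathbf 1_{\{0\}}/\sqrt{\pi_0}$ is within $2\cdot4^{-k}$ of a real unit vector $h'\in\mathcal W$.*
2. *Every $\phi\in\mathcal W$ satisfies*
$$\mathcal E_{\rm fast}(\phi)\le\tfrac9\Lambda\mathcal E(\phi),\qquad \pi_{2k}|\phi(2k)|^2\le\big(\tfrac9\Lambda+4^{-k}\big)\|\phi\|^2.$$

**The random graph.** Given an integer $n$, partition $\Omega$ into layers $\Omega_s$ of sizes $n_s=n4^s/\theta$. Write $s(x)$ for the layer of $x$. Choose the three permutations independently:

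- $g_1$ and $g_2$ are uniform among permutations preserving every layer;
- $g_3$ is uniform among permutations sending exactly $n_{st}=n_sQ(s,t)$ points of $\Omega_s$ into $\Omega_t$, for all $s,t$.

The counts $n_{st}$ are symmetric and are integer multiples of $n$. Put $A=\Omega_0$ and $B=\Omega_{2k}$. Then
$$|\Omega|/|A|\le\tfrac43\cdot16^k,\qquad |B|/|\Omega|\ge\tfrac34.$$
The labeling is a uniform proper labeling, and $\rho_0$ is uniform on the labels of $A$.

**Lemma 4.2 (Spectral gap).** *With probability $1-O(1/n)$, the lazy walk has gap at least $\theta/500$.*

Identify a function $\phi$ of the layer with the vector $|\Omega|^{-1/2}\sum_x\phi(s(x))|x\rangle$. This preserves norms and identifies $h$ with the uniform superposition over $A$. Define
$$\mathcal G_r=\operatorname{span}\{S_w\phi:\ \phi\in\mathcal W,\ |w|\le r\}.$$

**Lemma 4.3 (Slow vectors avoid $B$).** *Fix $k$, $\theta$, and $r\le k/(1000\Lambda\theta)$. With probability tending to $1$ as $n\to\infty$, every $F\in\mathcal G_r$ satisfies $\|\mathbf 1_BF\|\le\|F\|/10$.*

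Appendix B proves these lemmas. Appendix C uses them to prove the following.

**Proposition 4.1.** *There are absolute constants $c_0,C_0>0$ with this property. Suppose*
$$1\le q\le c_0\min\{4^k/\sqrt\theta,\ k/\theta\},\quad D=M+8q(2k+1),\quad n\ge C_0D^4,\quad N\ge|\Omega|^4.$$
*Then every algorithm with $M$ copies of $|\rho_0\rangle$ and $q$ neighbor queries outputs a label of $B$ with probability at most $1/10$, averaged over the graph and labeling.*

*Proof of the lower bound in Theorem 1.1.* Take the largest $k$ with $\frac4316^k\le\beta$, and take $\theta=1/\lfloor1/(500\delta)\rfloor$. The largest $q$ allowed by the proposition is $\Theta(q^*)$. Set $M=(400m)^2$ and $n=\lceil C_0D^4\rceil$, and let $N$ be the least power of two that is at least $|\Omega|^4$. These choices give the stated sizes.

The family consists of the labeled graphs with gap at least $\delta$, together with the unitaries $V_\vartheta$. By Lemma 4.2, a random graph qualifies with probability at least $0.99$, after enlarging $C_0$ if necessary. A correct sampler outputs a label of $B$ with probability at least $1/4$ on each instance. Lemma 2.1 turns it into an algorithm using copies that succeeds with average probability at least $0.99/4-0.01>1/10$. It must therefore make more than $q$ queries. ∎

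## 5 Quantum Lower Bound for Smooth Potentials

To prove Theorem 1.2, we place the labels at nearly orthogonal points in $\mathbb R^d$ and cover each edge with overlapping, compactly supported densities. One Gaussian component makes the mixture positive everywhere. Its potential can be evaluated with $O(1)$ neighbor queries, and its Poincaré constant is controlled by the graph's gap. Appendix D gives the proof.

## A Related Work

### A.1 Classical sampling

For smooth potentials under a Poincaré inequality, the proximal sampler costs $LC_P\cdot\mathrm{poly}(d,\log\beta)$ queries, up to logarithmic factors [7]. So Theorem 1.2 leaves at most a polylogarithmic quantum advantage on its family when $\beta\ge1/\delta$ and $\beta,m$ are polynomial in $1/\delta$. Zhou and Suzuki [8] prove a classical lower bound linear in the log-Sobolev condition number, even from a constant warm start.

### A.2 Quantum computing

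The general question of quantum mixing speedups is studied by Richter [9]. Speedups are known for slowly varying chains [10] and special distributions [11]. Algorithms for continuous targets, including [1, 12, 13], can use a coherent warm start.

The closest lower bounds concern different tasks. Lin and Tong [14] bound the dependence of ground state preparation on the overlap and on the gap. Orsucci, Briegel, and Dunjko [15] bound sampling from reflection oracles, where no walk is available. Aaronson et al. [16] treat approximate counting with copies of a subset state. We know of no earlier lower bound with the joint dependence of Theorem 1.1 for a classical sample.

Several of our tools are borrowed. Random vertex labels are used in [17], and Appendix C.1 adapts Zhandry's recording technique [18]. The interpolation in graph size in Appendix C.2 follows the polynomial arguments of [19, 20, 21]. Lemma 4.3 uses the usual martingale decomposition for a Markov process on a tree. Viewing the energy distribution as something a quantum walk can sample is suggested by [22].

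## B Tools from Classical Markov Chains

### B.1 Proof of Lemma 4.1

Use the coordinates $\psi_s=\sqrt{\pi_s}\phi(s)$. Then $\Delta=H^\top\mathsf rH$, where $\mathsf r=\operatorname{diag}(r_s)$ and $(H\psi)_s=\psi_s-\psi_{s+1}/2$ for $0\le s<2k$. The triangle inequality gives
$$\tfrac12\|v\|\le\|H^\top v\|\le\tfrac32\|v\|.\tag{B.1}$$
The nonzero eigenvalues of $\Delta$ are those of $\mathsf r^{1/2}HH^\top\mathsf r^{1/2}$. This matrix lies between $\mathsf r/4$ and $9\mathsf r/4$, so the min-max principle gives the two bands.

For part 1, the component of $h$ along the constants has norm $\sqrt{\pi_0}\le4^{-k}$. Computing $\Delta^kh$ involves only slow edges, so $\|\Delta^kh\|\le(9\theta/4)^k$. The component in the upper band thus has norm at most $(9/\Lambda)^k\le4^{-k}$. The angle between $h$ and $\mathcal W$ has sine at most $\sqrt2\cdot4^{-k}$. Take $h'$ to be the normalized projection of $h$.

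For part 2, let $v=\mathsf r^{1/2}H\psi$. By (B.1) and $\phi\in\mathcal W$,
$$\tfrac{\Lambda\theta}4\mathcal E_{\rm fast}(\phi)\le\|H^\top\mathsf r^{1/2}v\|^2=\|\Delta\phi\|^2\le\tfrac{9\theta}4\mathcal E(\phi).$$
This is the first inequality. Let $\bar\phi$ be the $\pi$-weighted mean of $\phi$ on $\{k,\dots,2k\}$. Applying (B.1) to that path gives
$$\sum_{s\ge k}\pi_s|\phi(s)-\bar\phi|^2\le\tfrac4{\Lambda\theta}\mathcal E(\phi)\le\tfrac9\Lambda\|\phi\|^2.$$
Since $\phi$ has mean zero, Cauchy–Schwarz gives
$$\pi(s\ge k)\,|\bar\phi|^2\le\frac{\pi(s<k)}{\pi(s\ge k)}\|\phi\|^2\le4^{-k}\|\phi\|^2.$$
Adding the last two displays proves the second inequality. ∎

### B.2 Proof of Lemma 4.2

Fact 2.1 holds in every layer except with probability $O(\sum_s1/n_s)=O(1/n)$. Let $F$ have mean zero, and write $F=\phi+F'$, where $\phi$ consists of its layer means. Put
$$\Sigma=\sum_{i=1}^3\|S_{g_i}F-F\|^2=12\langle F,(I-P)F\rangle.$$
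Expansion gives $\|F'\|^2\le2\Sigma$. The prescribed counts give the exact identity
$$\|S_{g_3}\phi-\phi\|^2=2\mathcal E(\phi).\tag{B.2}$$
Therefore $\frac\theta2\|\phi\|^2\le2\Sigma+8\|F'\|^2\le18\Sigma$. It follows that $\theta\|F\|^2\le38\Sigma$, so the gap is at least $\theta/456$. ∎

### B.3 Proof of Lemma 4.3

**The local limit.** There are $\prod_s(n_s!)^2/\prod_{s,t}n_{st}!$ choices for $g_3$. A partial injection with $j_{st}$ pairs from layer $s$ to layer $t$ is therefore contained in $g_3$ with probability
$$\frac{\prod_{s,t}(n_{st})_{j_{st}}}{\prod_s(n_s)_{\sum_tj_{st}}\,(n_s)_{\sum_tj_{ts}}}.\tag{B.3}$$
Suppose boundedly many edges have been exposed. A new $g_3^{\pm1}$-edge from layer $s$ then enters layer $t$ with probability $Q(s,t)+o(1)$. A new edge of any type meets a previously seen vertex with probability $o(1)$.

Thus a fixed-radius ball about a uniform vertex $x$ is a tree with probability $1-o(1)$. Its pattern $(s(xw))_{|w|\le r}$ converges in law to the following process $(s_w)$ on the Cayley tree of $\Gamma$. The root value $s_e$ has law $\pi$. Values are copied along $g_1^{\pm1}$- and $g_2^{\pm1}$-edges, and take independent $Q$-steps along $g_3^{\pm1}$-edges.

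Exposing two balls shows that the empirical pattern frequencies converge in probability. Every pattern occurring in the graph has positive probability under the tree process, and there are finitely many patterns. So the ratios of empirical to limiting frequencies tend uniformly to $1$. It suffices to prove
$$\mathbb E\big[\mathbf 1_{s_e=2k}|F|^2\big]\le\tfrac1{200}\mathbb E|F|^2\quad\text{for all }F=\sum_{|w|\le r}\phi_w(s_w),\ \ \phi_w\in\mathcal W.\tag{B.4}$$

**The martingale decomposition.** If $v$ is a child of $u$ along a $g_3^{\pm1}$-edge, write
$$\phi(s_v)=(Q\phi)(s_u)+\big[\phi(s_v)-(Q\phi)(s_u)\big].$$
Along other edges, $\phi(s_v)=\phi(s_u)$. Since $Q\mathcal W\subseteq\mathcal W$, working inward from the leaves gives
$$F=\varphi_e(s_e)+\sum_vD_v,\qquad D_v=\varphi_v(s_v)-(Q\varphi_v)(s_u),\qquad \varphi_e,\varphi_v\in\mathcal W.$$
In breadth-first order, the $D_v$ are martingale differences. All terms are therefore orthogonal conditional on $s_e$, and we can check (B.4) term by term. For the root term, Lemma 4.1 gives the ratio $9/\Lambda+4^{-k}<1/200$.

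For $D_v$, put $\gamma(s)=\sum_tQ(s,t)|\varphi_v(t)-\varphi_v(s)|^2$, so that $\sum_s\pi_s\gamma(s)=2\mathcal E(\varphi_v)$. Since the holding probability is at least $1/2$, Cauchy–Schwarz gives
$$\gamma(s)/2\le\mathbb E\big[|D_v|^2\mid s_u=s\big]\le\gamma(s).$$
In particular, $\mathbb E|D_v|^2\ge\mathcal E(\varphi_v)$.

Let $j\le r$ count the $Q$-steps between the root and $u$. By reversibility,
$$\mathbb E\big[\mathbf 1_{s_e=2k}|D_v|^2\big]\le\sum_s\pi_s\gamma(s)\,Q^j(s,2k).$$
The terms with $s>k$ sum to at most $2\mathcal E_{\rm fast}(\varphi_v)$. From $s\le k$, reaching $2k$ takes at least $k$ upward moves, so Markov's inequality gives $Q^j(s,2k)\le r\Lambda\theta/k$. The ratio is at most
$$\frac{18}\Lambda+\frac{2r\Lambda\theta}k<\frac1{200}.\qquad∎$$

## C Proof of the Quantum Lower Bound

We prove Proposition 4.1. Fix $N$ and an algorithm. Defer its measurements, and assume it outputs the label register of the oracle.

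### C.1 Recording the labels

For an arbitrary function $\sigma:\Omega\to\mathbb Z_N$, let the oracle act as the identity unless the queried label has exactly one preimage. Store $\sigma$ in $\bigotimes_{x\in\Omega}\mathbb C^N$, whose factors we call *sites*. Define
$$\Pi_x^\ell=|\ell\rangle\langle\ell|_x\otimes\bigotimes_{y\ne x}(I-|\ell\rangle\langle\ell|)_y,\qquad Z|j\rangle=e^{2\pi ij/N}|j\rangle.$$
After a Fourier transform of the answer register, a query with values $(\ell,g,z)$ acts on the sites as
$$O=I+\sum_x\Pi_x^\ell\,(Z_{xg}^z-I).\tag{C.1}$$
The success projector is $\mathsf B=\sum_\ell|\ell\rangle\langle\ell|\otimes\sum_{x\in B}\Pi_x^\ell$.

Let $|u\rangle$ be the uniform state of a site. Call a site *vacant* in this state and *occupied* in its orthogonal complement. Fix an orthonormal basis of $u^\perp$. A *configuration* is a set of occupied sites with one such basis vector at each.

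Choose a rotation $Y_\ell$ with $Y_\ell|\ell\rangle\perp|u\rangle$ and $\|Y_\ell-I\|\le2/\sqrt N$. A tilde denotes conjugation by $Y_\ell^{\otimes\Omega}$, controlled on $\ell$. Then $\widetilde O$ is unitary, $\widetilde{\mathsf B}$ is a projector, and
$$\|\widetilde O-O\|,\ \|\widetilde{\mathsf B}-\mathsf B\|\le4|\Omega|/\sqrt N.\tag{C.2}$$

The conjugation makes the following property exact.

**Locality.** The projector $\widetilde\Pi_x^\ell$ preserves the occupied set, vanishes if $x$ is vacant, and acts trivially on other vacant sites. It commutes with $\widetilde Z_{xg}$. So the $x$-term of a query can change only the occupancy of $xg$, and $x$ is occupied both before and after.

Let $\chi=N^{-1/2}\big(\sum_\ell|\ell,\ell\rangle-|u,u\rangle\big)$. Start the modified algorithm in
$$\widetilde\Psi_0=\nu^{-1/2}|A|^{-M/2}\sum_{\substack{x_1,\dots,x_M\in A\\ \text{distinct}}}\ \bigotimes_{a=1}^M\chi_{a,x_a},\qquad \nu=\prod_{j=0}^{M-1}\frac{N-1+j}N.\tag{C.3}$$
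Here $\chi_{a,x}$ lies on copy register $a$ and site $x$. All other sites are vacant.

Terms with different occupied sets are orthogonal. Two orderings of the same set, differing by a permutation with $c$ cycles, have inner product $(N-1)^c/N^M$. These numbers sum to $\nu$ over all permutations. Hence $\|\widetilde\Psi_0\|^2=(|A|)_M/|A|^M\le1$. Let $\widetilde\Psi_q$ be the final state when queries use $\widetilde O$.

**Lemma C.1.** *Under the size assumptions of Proposition 4.1, for every graph, the success probability over proper labelings is at most $\|\widetilde{\mathsf B}\widetilde\Psi_q\|^2+1/100$.*

*Proof.* Let
$$\Psi_0=N^{-|\Omega|/2}\sum_{\sigma\text{ proper}}|\rho_0\rangle^{\otimes M}|\sigma\rangle,$$
where $\rho_0$ depends on $\sigma$. Up to normalization, this purifies the real experiment, and $\|\Psi_0\|^2\ge1-|\Omega|^2/N$.

For proper $\sigma$, the corresponding component of (C.3) is obtained from $|\rho_0\rangle^{\otimes M}$ in three steps: delete tuples with repetitions, apply $(I-|u\rangle\langle u|)^{\otimes M}$, and multiply by $\nu^{-1/2}$. These change it by at most
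$$\eta=O\big(M/\sqrt{|A|}+\sqrt{M|A|/N}+M^2/N\big).$$
Since $\|\widetilde\Psi_0\|\le1$, its component on improper labelings has squared norm $O(\eta+|\Omega|^2/N)$. By (C.2), replacing the queries and the final projector adds norm error at most $4(q+1)|\Omega|/\sqrt N$. All these errors tend uniformly to zero as $C_0$ grows. ∎

### C.2 Passing to large graphs

Keep the algorithm and $N$ fixed. The modified experiment is defined for every sufficiently large $n$, even when there are more sites than labels. Set
$$p(n)=\mathbb E\|\widetilde{\mathsf B}\widetilde\Psi_q\|^2\in[0,1].$$

**Lemma C.2.** *The limit $p_\infty=\lim_np(n)$ exists, and $|p(n)-p_\infty|\le17D^4/n$ for $n\ge4D^2$.*

*Proof.* Write each query as $I+\sum_{x,y}\mathbf 1_{xg=y}\widetilde\Pi_x^\ell(\widetilde Z_y^z-I)$. Expand the initial state, the queries, and the final projector in $\langle\widetilde\Psi_q|\widetilde{\mathsf B}|\widetilde\Psi_q\rangle$.

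Each term names at most $2M+4q+1$ vertices and contains at most $2q$ edge indicators. Unnamed sites stay vacant and contribute a factor $1$. So apart from the common factor $|A|^{-M}$, the coefficient depends only on the type of the term: its generators, the equalities among its vertices, and their layers. It does not depend on $n$.

The number of vertex lists of a given type is a product of falling factorials of the $n_s$. The expectation of the indicators is either zero or a product of (B.3) and two factors of the form $\prod_s1/(n_s)_{j_s}$. Therefore $p(n)$ is rational with denominator
$$n^M\prod_s\big((n_s)_{2q}\big)^4,$$
which has degree $D$. Since $p$ is bounded, its numerator has degree at most $D$. We can thus write $p(n)=F(1/n)/G(1/n)$, where $\deg F\le D$ and
$$G(t)=\prod_s\prod_{j<2q}(1-j\theta4^{-s}t)^4.$$

Let $n_*=4D^2$. On $[0,1/n_*]$, we have $1-D^2t\le G(t)\le1$. Hence $|F(1/n)|\le1$ for every integer $n\ge n_*$. These points are $n_*^{-2}$-dense in the interval, so Fact 2.2 gives
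$$\|F\|_\infty\le1+(2D^2/n_*)\|F\|_\infty.$$
Thus $\|F\|_\infty\le2$ and $\|F'\|_\infty\le16D^4$. Finally, $p_\infty=F(0)$ and $|p(n)-F(1/n)|\le D^2/n$. ∎

### C.3 One position register for each copy

**Anchors.** For a finite nonempty $X\subset\Gamma$, let $c(X)$ be the center of its smallest enclosing ball in the Cayley tree. The center is a vertex or the midpoint of an edge $\{w,wg_i\}$. Define the *anchor* of $X$ to be that vertex in the first case and $w$ in the second. The anchor lies on a path between points of $X$, and the definition commutes with left translations.

For every point $y$ of a tree,
$$\max_{x\in X}\operatorname{dist}(y,x)=\operatorname{rad}(X)+\operatorname{dist}(y,c(X)).$$
If $X$ and $X'$ have Hausdorff distance at most $1$, applying this identity at each other's centers gives $\operatorname{dist}(c(X),c(X'))\le1$. Their anchors are then at distance at most $2$.

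A *shape* is a finite nonempty configuration on $\Gamma$ with anchor $e$. Every finite nonempty configuration is uniquely a translate of a shape.

**The query on trees.** Consider $M$ disjoint Cayley trees, each carrying a finite nonempty configuration. The tilded version of (C.1) defines a unitary on this space, because locality prevents any tree from becoming empty. In anchor and shape coordinates, the space is $\ell^2(\Gamma)^{\otimes M}\otimes\mathcal K$. Here $\mathcal K$ holds the $M$ shapes and the algorithm's registers.

Let $E_{a,w}$ be $\widetilde\Pi^\ell$ at site $w$ of shape $a$, controlled on $\ell$. These are mutually orthogonal projectors on $\mathcal K$. Put $E_a=\sum_wE_{a,w}$ and $E_0=I-\sum_aE_a$. By locality, translation invariance, and the anchor bound, the query has the form
$$\widehat O=I\otimes E_0+\sum_{a=1}^M\sum_{|w|\le2}S_w^{(a)}\otimes K_{a,w},\qquad K_{a,w}=E_aK_{a,w}E_a.\tag{C.4}$$
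Each $K_{a,w}$ is a block of a unitary, so it has norm at most $1$. It increases the diameter of shape $a$ by at most $1$.

The shifts on $\ell^2(\Gamma)$ are linearly independent. Unitarity of (C.4) is therefore a set of identities among the coefficients $K_{a,w}$. These identities show that (C.4) remains unitary when the shifts act on $\ell^2(\Omega)$. From now on we use this version, and call its first $M$ factors the *position registers*.

Run the algorithm with $\widehat O$ from
$$\Phi_0=h^{\otimes M}\otimes\kappa_0,\qquad \kappa_0=(\nu M!)^{-1/2}\sum_{\tau\in\mathfrak S_M}\bigotimes_a\chi_{a,\tau(a)}.$$
Here $\chi_{a,b}$ joins copy register $a$ to the single site of shape $b$. The calculation after (C.3) gives $\|\kappa_0\|=1$. Let $\Phi_q$ be the final state, and define the projector
$$\widehat{\mathsf B}=\sum_{a,w}\big(S_w^\dagger\mathbf 1_BS_w\big)^{(a)}\otimes E_{a,w}.\tag{C.5}$$

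**Lemma C.3.** $p_\infty=\lim_{n\to\infty}\mathbb E\|\widehat{\mathsf B}\Phi_q\|^2$.

*Proof.* Call $(x_1,\dots,x_M)\in A^M$ *separated* if all points $x_aw$ with $|w|\le3q+1$ are distinct. By the local limit in Appendix B.3, the expected fraction of separated tuples tends to $1$. Restrict both initial states to these tuples. This changes both expectations by $o(1)$.

During the restricted evolution, the $a$th configuration stays nonempty and within distance $q$ of its starting point. On the resulting basis vectors, define $J$ by placing each shape at its position in $\Omega$, taking the union, and multiplying by $(M!)^{-1/2}$.

The union determines the position and shape pairs up to order. Indeed, two occupied sites belong to the same piece exactly when their distance is at most $2q$. In that case, a unique word of length at most $2q$ joins them. Thus $J$ is an isometry on combinations of these basis vectors that are symmetric under permuting the pairs.

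The restricted $\Phi_0$ is symmetric, and $J$ maps it to the restricted $\widetilde\Psi_0$. All operations preserve the symmetry. On the states encountered, locality gives $J\widehat O=\widetilde OJ$ and $J\widehat{\mathsf B}=\widetilde{\mathsf B}J$. The two restricted success probabilities are therefore equal. ∎

### C.4 Rotating the warm start

Let $R$ rotate $h'$ to $h$ in their common plane and fix its orthogonal complement. Then $\|R-I\|\le2\cdot4^{-k}$.

Let $P_1$ project onto functions of the layer, so $R-I=P_1(R-I)P_1$. The generators $g_1$ and $g_2$ fix these functions. By (B.2) and Lemma 4.1, every generator or inverse $g$ satisfies
$$\|(S_g-I)P_1\|\le\sqrt{9\Lambda\theta/2}.$$
Since $[S_g,R]=[S_g-I,R-I]$, we obtain $\|[S_w,R]\|\le C4^{-k}\sqrt\theta$ for $|w|\le2$.

The blocks $E_a$ in (C.4) are orthogonal. Each shifts only one position register and has at most $37$ terms. Hence
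$$\|[\widehat O,R^{\otimes M}]\|\le C4^{-k}\sqrt\theta,$$
with no dependence on $M$. Likewise, the orthogonal blocks in (C.5) give $\|[\widehat{\mathsf B},R^{\otimes M}]\|\le4\cdot4^{-k}$.

Let $\Phi_q'$ be the final state started from $(h')^{\otimes M}\otimes\kappa_0$. The algorithm's other unitaries commute with $R^{\otimes M}$. Moving this rotation through the computation gives
$$\|\widehat{\mathsf B}\Phi_q\|\le\|\widehat{\mathsf B}\Phi_q'\|+4\cdot4^{-k}+Cq\,4^{-k}\sqrt\theta.\tag{C.6}$$

By (C.4), $\Phi_q'\in\mathcal G_{2q}^{\otimes M}\otimes\mathcal K$. Its shapes have diameter at most $q$, so only $|w|\le q$ contributes to (C.5). For those words, $S_w\mathcal G_{2q}\subseteq\mathcal G_{3q}$. If $c_0$ is small enough, Lemma 4.3 applies with $r=3q$. With probability tending to $1$,
$$\|\widehat{\mathsf B}\Phi_q'\|^2\le\frac1{100}\sum_{a,w}\|E_{a,w}\Phi_q'\|^2\le\frac1{100}.$$

For small $c_0$, the last two terms of (C.6) sum to at most $1/10$. Lemma C.3 now gives $p_\infty\le1/25$. By Lemmas C.1 and C.2, the real success probability is at most
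$$\frac1{25}+\frac{17}{C_0}+\frac1{100}\le\frac1{10}.$$
This proves Proposition 4.1. ∎

## D Quantum Lower Bound for Smooth Potentials: Details

Take a labeled graph from the proof of Theorem 1.1 and any $x_0\in A$.

**Construction.** Let $d=\lceil C\log N\rceil$ and $a=10\sqrt d$. Fix points $p_\ell\in\mathbb R^d$, one for each $\ell\in\mathbb Z_N$, of norm $100a$ and with pairwise normalized inner products at most $1/100$ in absolute value. Random sign vectors give such points, by Hoeffding's inequality and a union bound. Define the probability density
$$\mu(y)\propto\exp\Big(-\frac{|y|^2}2-\frac1{1-|y|^2/a^2}\Big)\,\mathbf 1_{|y|<a}.$$

Draw each of the $3|\Omega|$ edges as the segment between the points of its labels. Subdivide it into $\tau=\lceil200a\rceil$ equal pieces, each of length at most $1$. Define $e^{-f}=\sum_iw_i\mu_i$ using these components:

- a translate of $\mu$ with weight $100\tau$ at each original vertex;
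- a translate of $\mu$ with weight $1$ at each subdivision point;
- a standard Gaussian with weight $1$, centered at $p_{\sigma(x_0)}$.

The sum is smooth and positive. The original vertices carry at least a $100/103$ fraction of its mass. So the uniform mixture of the components at $A$ is $2\beta$-warm. Its quantum state is the image of the graph's warm start under the known isometry $|\ell\rangle\mapsto\sqrt{\mu(\cdot-p_\ell)}$.

**Smoothness.** Outside the compact supports, $f$ is quadratic with Hessian $I$. Inside them, the Gaussian gives $e^{-f}\ge e^{-Cd}$.

Write $w_i\mu_i=c_ie^{-\psi_i}$, where $\psi_i$ is the translated exponent above or the Gaussian exponent. Then $\sum_ic_i\le e^{Cd}$, and differentiation gives $|\nabla\psi_i|^2+\|\nabla^2\psi_i\|\le C(1+\psi_i)^4$. Therefore
$$\|\nabla^2f\|\le C\sum_i\frac{c_ie^{-\psi_i}}{e^{-f}}(1+\psi_i)^4.$$
For a large constant $C'$, the terms with $\psi_i>C'd$ contribute $O(1)$. The others contribute $O(d^4)$. Thus $L=O(d^4)$.

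**Poincaré inequality.** Each component is 1-strongly log-concave, so the Brascamp–Lieb inequality gives $\operatorname{Var}_{\mu_i}\phi\le\int|\nabla\phi|^2d\mu_i$.

Write $i\sim j$ for adjacency in the subdivided graph, with the Gaussian attached to $x_0$. On $|y|^2\le10d$, the density $\mu$ is at least $0.8$ times the standard Gaussian density. That ball has Gaussian mass at least $0.9$. Two standard Gaussians with centers at distance at most $1$ overlap by at least $0.6$. Hence $\int\min(\mu_i,\mu_j)\ge0.8(0.6-0.2)>1/4$ whenever $i\sim j$. Writing $b_i=\int\phi\,d\mu_i$, we get
$$(b_i-b_j)^2\le8\big(\operatorname{Var}_{\mu_i}\phi+\operatorname{Var}_{\mu_j}\phi\big).$$

Let $\bar b$ be the average of $b_i$ over original vertices. Apply the graph's gap at these vertices, and Cauchy–Schwarz along each subdivided edge. This gives
$$\sum_iw_i(b_i-\bar b)^2\le\frac{C\tau^2}\delta\sum_{i\sim j}(b_i-b_j)^2.$$
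Degrees are at most $7$ and weights are at least $1$. Decomposing the variance over components now yields $C_P=O(\tau^2/\delta)=O(d/\delta)$.

**Simulating the oracles.** Suppose $y$ is within distance $a$ of an edge segment. Then $|y|\le101a$, and one endpoint satisfies $\langle y,p_\ell\rangle\ge0.48(100a)^2$. If $j$ labels satisfy this inequality, summing their vectors gives
$$0.48j\le1.01\sqrt{j+0.01j^2},$$
so $j\le4$. These labels can be found without queries. Their neighbor lists determine every compactly supported component that is nonzero at $y$. Given $\sigma(x_0)$, we can therefore compute $f(y)$ and $\nabla f(y)$ coherently with at most $48$ neighbor queries, including uncomputation.

**Completing the proof of Theorem 1.2.** Obtain $\sigma(x_0)$ by measuring one extra copy of the warm start, increasing $M$ by one. Simulate $V$ by Lemma 2.1 and the isometry above. Run the sampler for $f$, and output the label whose point is nearest to its answer.

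Under $\rho$, this label belongs to $B$ with probability at least $\frac{100}{103}\cdot\frac34>0.72$. A sampler with TV error $1/2$ thus gives average success probability at least $0.99\cdot0.22-0.01>1/10$. By Proposition 4.1, it makes $\Omega(q^*)$ queries. ∎
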